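# Dynamic Matching With Teams and Snipers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how long the players of an $n$ vs $n$ game must wait if the matchmaker wants to stop queue sniping, i.e. timing one's arrival so as to land in another player's game. In Wu's dynamic matching model with two skill types, we require that a sniper succeeds with probability at most $p$. The sniper knows the policy but not its coin flips, and queues a fixed number of periods after his target. We show that the optimal cost per period is $\frac49(\sqrt{2n}-1)^2/p+O(n+1/p)$, even if every game must be perfectly balanced. A simple ramp policy with a reserve of substitutes is optimal up to a factor $1+O(n^{-1/2})$, uniformly in $p$.

Key words: dynamic matching; queue sniping; market design; Sidon sets.

## 1 Introduction

A player who broadcasts his games also broadcasts the moment at which he joins the queue. A viewer who joins a few seconds later has a good chance of entering the same game, where he can read the broadcaster's plans from the stream. Two friends can use the same trick to cooperate in a game that treats them as strangers. Both exploit a matchmaker who groups players by their time of arrival.

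Wu [12] names these abuses among the reasons for skill based matching. He then solves a model with two skill types in which the matchmaker trades waiting against imbalance. His optimal policy either forms a game as soon as $2n$ players are present or waits one more period, and it costs at most $n$ per period. The model contains no sniper, however, and we will see that every policy this cheap can be sniped with probability at least $1-2/n$. So how much waiting does it take to push the probability down to $p$?

We answer this question for a sniper who picks a fixed lag and does not see the matchmaker's coin flips. The obvious defense, shuffling large batches, makes players wait about $(2n-1)/(2p)$ periods, and it is not optimal. For large teams, the matchmaker should form games at regular times and spread each group of arrivals over the coming games in linearly decreasing shares (Theorem 3.5). For small $p$ he gains more by keeping close arrivals apart, except for about $\sqrt{2n}$ players per game who hardly wait. This gives the cost $\frac49(\sqrt{2n}-1)^2/p+O(n+1/p)$ (Theorem 3.9). For 1 vs 1 and 2 vs 2 games we find the exact constant as $p\to0$ (Proposition 3.10).

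The literature on dynamic matching treats waiting as the price of better matches; see Akbarpour, Li and Oveis Gharan [1] and Baccara, Lee and Yariv [2]. Game matchmaking is studied from this angle by Emek, Kutten and Wattenhofer [6], Xu, Yu and Wu [13], and Liu, Zhang and Zhang [9]. To our knowledge, waiting as the price of unpredictable matches has not been analyzed. The nearest question arises in anonymous communication, where Danezis [5] and Oya, Pérez-González and Troncoso [10] optimize the random delays of a mix. Their adversary tries to link inputs to outputs, while ours tries to join a group of fixed size.

Our methods are related to a second branch of literature, on Sidon sets and Golomb rulers, in which a difference may not occur too often. The lower bound uses the smoothing device of Erdős and Turán [7], recently refined by Hou and Zhao [8] and by Carter, O'Bryant and Tao [3]. Shearer [11] gives linear programming bounds for families of rulers. Triangular kernels, and the renewal measures that invert them, are ideas from recent work on that problem (Cintioli [4] uses a triangular construction), and Lemma 3.7 is a one-sided adaptation. Those papers bound the length of a ruler. Here the objective is the average distance from its end, and the rulers have to tile the arrival sequence with balanced games.

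## 2 Model

We keep the model of [12] and write $k=2n$. Player $t$ arrives in period $t=1,2,\ldots$ and has skill type H with probability $q$ and L otherwise, independently of the others. A game takes $k$ players from the pool and splits them into two teams of $n$. It costs $k\alpha I$, where $\alpha\ge0$ and $I$ is the absolute difference between the teams' numbers of H types. We always split as evenly as possible, so $I=0$ if the game has an even number of H types and $I=1$ otherwise. Each waiting player costs 1 per period.

A policy may be randomized and may use the whole history. Let $C_T$ be its total cost up to time $T$, and let $Q_t$ be the size of the pool at the end of period $t$. Its *cost* is $\limsup_T E(C_T)/T$. This is at least its *waiting cost*
$$W=\limsup_{T\to\infty}\frac1T\sum_{t\le T}E(Q_t).$$

The matchmaker cannot tell a sniper from any other player. The sniper knows the policy but not its coin flips. He picks a lag $d\geq1$ and queues $d$ periods after his target, who is a typical player. Accordingly, the *risk* of a policy is
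$$\sigma=\sup_{d\ge1}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}P(\text{players } t \text{ and } t+d \text{ are in the same game}).$$
The same number measures the chances of two friends who agree on a lag. For $0<p\le1$, let $V(p)$ be the infimum of the costs of all policies with $\sigma\le p$.

A policy is *type-blind* if it ignores types when it decides which players form a game and when. Since $I\le 1$, its cost is at most $W+\alpha$.

## 3 Optimal Policy

Our bounds are governed by a standard extremal problem. For $s>0$ let
$$\Phi(s)=\min\Big\{\sum_{j\ge0}jf_j:\ f \text{ is a probability vector on }\{0,1,\ldots\},\ \sum_j f_j^2\le s\Big\}.$$

**Lemma 3.1.** *For $s\le1$ the minimum is attained by a ramp $f_j\propto(b-j)_+$, for some real $b\ge1$. The function $\Phi$ is convex and nonincreasing, and for all $s>0$,*
$$\max\Big\{\frac4{9s}-\frac12,\ \frac{1-s}2\Big\}\le\Phi(s)\le\frac4{9s}.$$

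Proof of Lemma 3.1: By continuity we can choose $b$ so that the ramp has $\sum f_j^2=s$. For any feasible $g$, Cauchy–Schwarz gives
$$b-\sum jg_j\le\sum(b-j)_+g_j\le\sum(b-j)_+f_j=b-\sum jf_j.$$
So the ramp is optimal. Monotonicity is clear, and convexity follows by mixing feasible vectors.

Let $X$ have density proportional to $(4/(3s)-x)_+$ on $[0,\infty)$. This density has squared $L^2$ norm $s$ and mean $4/(9s)$. The law of $\lfloor X\rfloor$ is feasible by Cauchy–Schwarz, which gives the upper bound. The argument of the first paragraph shows that no density on $[0,\infty)$ with squared norm at most $s$ has a smaller mean than $X$. Applying this to the step density $f_{\lfloor x\rfloor}$ gives $\Phi(s)+\frac12\ge4/(9s)$. Finally, $s\ge f_0^2\ge1-2(1-f_0)$ and $\sum jf_j\ge1-f_0$. $\square$

Comparing with the chord of $\Phi$ over $[p/2,p]$, we obtain
$$\Phi(x)-\Phi(y)\le\frac{16(y-x)}{9p^2}\qquad\text{whenever } p/2\le x\le p\le y.\tag{1}$$

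**Lemma 3.2.** *Let $0\le p\le 1$. For every policy with risk at most $p$ and every $s>0$,*
$$W\ge\frac{k-1}2+k\,\Phi\big(p+(1-p)s\big)-\Phi(s).$$

Proof of Lemma 3.2: Assume $W<\infty$. The pool grows by at most one player per period, so there is an infinite sequence of multiples $T$ of $k$ along which $E(Q_T)$ is bounded. Fix such a $T$ and a realization of the policy. At time $T$, group the $Q_T$ remaining players arbitrarily. Then repeat the resulting schedule with period $T$ over all of $\mathbb Z$.

Number the games in order of formation, so that players $1,\ldots,T$ fill games $1,\ldots,T/k$. Let $J(t)$ be the number of player $t$'s game. Then $J(t)-t/k$ is periodic, and its average over a period is
$$\frac{T/k+1}{2}-\frac{T+1}{2k}=\frac{k-1}{2k}.$$

Let $Y,Y'$ be independent with the finitely supported law that attains $\Phi(s)$. The last game formed before period $t$ has number $(t-1-Q_{t-1})/k$. Player $t+Y$ is in a later game, so
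$$\Delta_t=J(t+Y)-1-\frac{t-1-Q_{t-1}}k$$
is a nonnegative integer. Put $\pi_t=P\big(J(t+Y)=J(t+Y')\big)$, where only $Y,Y'$ are random. This is the sum of the squared point probabilities of $\Delta_t$. Hence $E_Y(\Delta_t)\ge\Phi(\pi_t)$.

Now average over $t=1,\ldots,T$, denoting averages by bars, and take the expectation over the policy. Jensen's inequality gives
$$\frac1k\Big(E(\bar Q)+\Phi(s)-\frac{k-1}2\Big)\ge\Phi\big(E(\bar\pi)\big).$$

For a fixed $d\ge1$, the expected fraction of $t$ with $J(t)=J(t+d)$ is at most $p+o(1)+E(Q_T)/T$. Since $Y-Y'$ takes finitely many values and $P(Y=Y')\le s$, we get $E(\bar\pi)\le p+(1-p)s+o(1)$. Let $T\to\infty$ and use the monotonicity and continuity of $\Phi$. $\square$

We turn to policies. Let $N$ be a multiple of $k$. A *list* is an array of nonnegative integers $D_{ri}$ with $N/k$ rows and $k$ columns. The corresponding **cell policy** cuts the arrivals into cells of $N$ consecutive players. It assigns the players of each cell to the $N$ entries of the list by a fresh, uniformly random bijection. At the end of cell $g$ it forms one game for each row $r$. The $i$-th member of that game is the player of cell $g-D_{ri}$ who received entry $(r,i)$.

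Let $A_j$ count the triples $(r,i,i')$ with $i\ne i'$ and $D_{ri}-D_{ri'}=j$.

**Lemma 3.3.** *Suppose the list is drawn once, at random, with bounded entries. Then the cell policy can be started from an empty pool, it is type-blind, and*
$$W=\frac{N-1}2+E\sum_{r,i}D_{ri},\qquad \sigma\le\max_{j\ge0}\frac{E(A_j)}{N(N-1)}.$$

Proof of Lemma 3.3: First imagine an infinite past. Then $x$ periods after the end of a cell, for $0\le x<N$, the pool holds $x+\sum D_{ri}$ players. This gives $W$.

Given the list, two players of the same cell share a game with probability $A_0/(N(N-1))$. Two players whose cells are $j\ge1$ apart do so with probability $A_j/N^2$. For each lag, the long-run frequency of each cell distance does not depend on the list. This gives the bound on $\sigma$.

To start from an empty pool, begin at a moment when the imagined pool size is a multiple of $k$, and regard the players then waiting as fictitious. The games containing them have, in total, a multiple of $k$ real players. We match those real players among themselves once they have all arrived. Only boundedly many players are affected. $\square$

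The **ramp policy** for risk $p$ takes $N=k$ and draws the $k$ entries independently from the ramp $f$ that attains $\Phi(p)$. Then $E(A_j)=k(k-1)\sum_if_if_{i+j}\le k(k-1)p$. So its risk is at most $p$, and its waiting cost is
$$\Lambda(p)=n-\tfrac12+2n\,\Phi(p).$$

Wu repairs an imbalanced game with the help of one extra player. The next lemma does the same with a reserve, which makes the substitute hard to predict.

**Lemma 3.4.** *Suppose a type-blind policy has waiting cost $W$ and risk $\sigma$, and let $R\ge1$ be an integer. Then there is a policy that forms no imbalanced game, has cost $W+R$, and has risk at most $\sigma+1/(kR)$.*

Proof of Lemma 3.4: Keep the first $R$ players in a reserve and run the given policy on the rest. Suppose it schedules a game with an odd number of H types, so that the game contains both types. Draw a uniformly random reserve player, and exchange him with a uniformly random scheduled member of the opposite type. The game is now balanced. The pool is larger by $R$ throughout.

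Condition on the schedule. The types of a game's scheduled members are i.i.d. and independent of the reserve at that moment. By symmetry, each member is therefore sent to the reserve with probability at most $1/k$.

Consider two players, outside the first $R$, who are scheduled for different games. A game receives at most one substitute. So the two can meet only if the one scheduled earlier is sent to the reserve and is then drawn for the other's game. This has probability at most $1/(kR)$. $\square$

We will use $R=\lceil2/p\rceil\le3/p$ and
$$p'=p\Big(1-\frac1{2k}\Big).$$
A type-blind policy with risk at most $p'$ then becomes a perfectly balanced policy with risk at most $p$, for an extra cost of at most $3/p$.

By (1), $\Lambda(p')\le\Lambda(p)+8/(9p)$, so the ramp policy with a reserve costs at most $\Lambda(p)+4/p$. In the other direction, take $s=p/(2\sqrt k)$ in Lemma 3.2. By (1) and Lemma 3.1, each of $k(\Phi(p)-\Phi(p+s))$ and $\Phi(s)$ is at most $8\sqrt k/(9p)$. We have proved:

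**Theorem 3.5.** *For all $n$, $q$, $\alpha$ and $0<p\le1$,*
$$\Lambda(p)-\frac{2\sqrt{2n}}p\le V(p)\le\Lambda(p)+\min\Big\{\alpha,\frac4p\Big\}.$$
*Since $\Lambda(p)\ge 8n/(9p)-1/2$, the ramp policy with a reserve is optimal up to a factor $1+O(n^{-1/2})$, uniformly in $p$, $q$ and $\alpha$.*

The gap of order $\sqrt n/p$ is real when $p$ is small, and our next goal is to find its coefficient. For this it is convenient to design a single game in continuous time.

A *pattern* is a bounded random vector $(X_1,\ldots,X_k)$ of nonnegative waiting times. Its mean is $w=\frac1k\sum_iE(X_i)$. Its *pair density* is the sum of the densities of $X_i-X_{i'}$ over all ordered pairs $i\ne i'$, and is an even function. If the pair density is at most $\lambda$ almost everywhere, we call the vector a *$\gamma$-pattern* with $\gamma=\lambda w/k$. Rescaling time does not change $\gamma$.

**Lemma 3.6.** *Suppose a $\gamma$-pattern exists. For every $p$ and every multiple $N$ of $k$, there is a type-blind policy with risk at most $p$ and waiting cost*
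$$\frac{N-1}2+\frac N{N-1}\cdot\frac\gamma p.$$

Proof of Lemma 3.6: Rescale so that $\lambda=pk(N-1)/N$. Then $w=N\gamma/((N-1)p)$. For each row $r$, draw a copy of the pattern and an independent $U$ uniform on $[0,1)$, and put $D_{ri}=\lfloor X_i/N+U\rfloor$. Then $E\sum D_{ri}=w$.

Given the pattern, $D_{ri}-D_{ri'}=j$ has probability $(1-|(X_i-X_{i'})/N-j|)_+$. The function $x\mapsto(1-|x/N-j|)_+$ has integral $N$. Hence $E(A_j)\le(N/k)\lambda N=pN(N-1)$, and Lemma 3.3 applies. $\square$

Independent triangular waiting times give $\gamma=\frac49(k-1)$. To do better we will space the players of a game evenly, which removes about $k$ close pairs. We spend these pairs on a cluster of about $\sqrt k$ players with almost no wait. The next lemma supplies the right density for the players outside the cluster. We write $(\rho\star\rho)(x)=\int\rho(y)\rho(y+x)\,dy$.

**Lemma 3.7.** *Let $m\ge2$ and $c=1/m$. There is a bounded function $\rho\ge0$, supported in $[0,m]$, such that*
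$$\int\rho\ge m-1,\qquad\int x\rho(x)\,dx\le\frac{m(m-1)}3+3,$$
*and for all $x>0$ and $z\ge0$,*
$$\rho(x-z)+(\rho\star\rho)(x)\le\tfrac43(m-1)+7c+5z.\tag{2}$$

Proof of Lemma 3.7: *Construction.* Put $\rho=0$ on the negative axis, $\mu=\delta_0+\rho(x)\,dx$ and $G(x)=\mu((x-1,x])$. Define $\rho$ on $[0,\infty)$ by
$$\rho(x)=(G(x)-c)_+.$$
This Volterra equation has a unique solution, by Picard iteration. On $[0,1)$ it is $(1-c)e^x$. At 1 it jumps down by 1 to a positive value, and it is continuous afterwards. For $x\geq 1$, $G(x)$ is the average of $\rho$ over the preceding unit interval, so $\rho\le3$ everywhere. Since $G'(x)=\rho(x)-\rho(x-1)$ away from 0 and 1, the function $\rho$ is 3-Lipschitz on each of $[0,1)$ and $[1,\infty)$.

If $\rho>0$ on $[0,x]$, then $cx=\int_0^x(G-\rho)\le\mu([0,x])-\int_0^x\rho=1$. So $\rho$ has a first zero $\ell\in(1,m]$, at which $G(\ell)=c$. Continuing with $\rho=0$ makes $G$ nonincreasing and solves the equation. Hence $\rho=0$ on $[\ell,\infty)$.

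Let $h=G-\rho$. It equals $c$ on $[0,\ell]$, is continuous and nonincreasing on $[0,\infty)$, vanishes after $\ell+1$, and has integral 1. With $F=1_{[0,1)}$ we have $G=\mu*F$, and so
$$\mu-\mu*F=\delta_0-h.\tag{3}$$

*Moments.* Let $u(x)=2(1-x)$ on $[0,1]$. This probability density has mean $\frac13$, squared norm $\frac43$, and distributional derivative $2(\delta_0-F)$. By (3), the function $v=\mu*u$ equals $2\int_x^\infty h$ for $x\ge0$.

Thus $v\ge2(1-cx)_+$, with equality outside $[\ell,\ell+1]$, and $v\le2c$ on that interval. Writing $M$ for the total mass of $\mu$, we get
$$M=\int v\ge m,\qquad\int v^2\le\frac{4m}3+4c^2,\qquad\int x\rho+\frac M3=\int xv\le\frac{m^2}3+3.$$
This proves the first two claims.

*Differences.* Let $\check\mu$ be the reflection of $\mu$. Then $\mu*\check\mu=\delta_0+\psi(x)\,dx$, where $\psi(x)=\rho(|x|)+(\rho\star\rho)(x)$ is even. Convolving (3) with $\check\mu$ gives
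$$\psi(x)=\int_{x-1}^x\psi+1_{\{x<1\}}-\eta(x),\qquad\text{where }\eta(x)=\int h(x+y)\,\mu(dy).\tag{4}$$
This holds for all $x>0$, as both sides are right-continuous.

For $0<x<1$ we have $cM\ge\eta(x)\ge c\mu([0,\ell-1])=cM-c^2$. So $\eta$ varies by at most $c^2$ on $(0,1)$. For every $x>0$ we also have $\eta(x)\ge 0$ and
$$\eta(x)\ge c\mu([0,\ell-x])\ge c(M-1-3x)\ge1-c(1+3x).\tag{5}$$

Let $\psi^+$ and $\psi^-$ be the supremum and infimum of $\psi$ on $(0,1)$. For $0<x<1$, the integral in (4) is $\int_0^x\psi+\int_0^{1-x}\psi$, and one of these two intervals contains $(0,\frac12)$. So the integral is $\int_0^{1/2}\psi$ plus a term between $\psi^-/2$ and $\psi^+/2$. Hence $\psi^+-\psi^-\le\frac12(\psi^+-\psi^-)+c^2$, that is, $\psi^+-\psi^-\le2c^2$.

Next, $K=u\star u$ is a probability density on $[-1,1]$ with $K(0)=\frac43$. Therefore $\int v^2=K(0)+\int K\psi\ge\frac43+\psi^-$, and
$$\psi^+\le\tfrac43(m-1)+6c^2\le\tfrac43(m-1)+3c.$$

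On $[1,\infty)$ the function $\psi$ is continuous with bounded support. If its maximum there exceeded $\psi^+$, then (4) would fail at the first point where the maximum is attained. So $\psi\le\psi^+$ on $(0,\infty)$. Applying (4) again gives $\psi(x)\le\psi^+-\eta(x)$ for $x\ge1$.

Finally we prove (2). If $z>x$, its left side is at most $\psi(x)\le\psi^+$. Otherwise it equals
$$\psi(x)+\rho(x-z)-\rho(x)\le\psi(x)+3z+1_{\{x-z<1\le x\}}.$$
When the indicator is 0, we use $\psi(x)\le\psi^+$. When it is 1, we have $1\le x<1+z$, and (5) gives
$$\psi(x)+1\le\psi^++1-\eta(x)\le\psi^++4c+\tfrac32z.$$
In every case (2) follows. $\square$

**Lemma 3.8.** *For every even $k$ there is a $\gamma$-pattern with $\gamma\le\frac49(\sqrt k-1)^2+O(1)$.*

Proof of Lemma 3.8: For $k=2$, take one coordinate zero and the other uniform on $[0,1]$. Then $\lambda=1$ and $w=\frac14$, so $\gamma=\frac18$.

For $k\ge4$, let $a=\lfloor\sqrt k\rfloor$ and $m=k/a$, and take $\rho$ from Lemma 3.7. Note that $c=1/m\le1/a$. Let $\theta=(k-a)/\int\rho$. Since $k-a=a(m-1)$, we have $\theta\le a$.

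Cut the support of $\rho$ into $k-a$ consecutive intervals, each of $\theta\rho$-mass 1. Let $g_j$ be the restriction of $\theta\rho$ to the $j$-th interval. The pattern has two independent parts.

(I). The *bulk* consists of one point from each density $g_j$, drawn independently.

(II). For the *cluster*, choose $j$ uniformly at random and draw $a$ independent points from $g_j$. Translate them so that the right end of the $j$-th interval moves to 0.

Let $S$ be the length of the interval chosen in (II). Then $E(S)\le m/(k-a)\le2/a$. Each cluster point has the law of $-Z$ for some $Z$ with $0\le Z\le S$. Adding $S$ to all $k$ points makes them nonnegative and changes no difference.

At $x>0$ the pair density has three contributions:

- Bulk pairs give $\theta^2(\rho\star\rho)(x)-\sum_j(g_j\star g_j)(x)$.
- Cluster pairs give $\frac{a(a-1)}{k-a}\sum_j(g_j\star g_j)(x)$.
- Mixed pairs give $a\theta\,E\rho(x-Z)$.

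Because $a^2\le k$, the cluster pairs are at most the amount subtracted from the bulk pairs. By (2), the pair density is therefore at most
$$a^2\Big(\tfrac43(m-1)+7c+5E(Z)\Big)\le a\Big(\tfrac43(k-a)+17\Big)=:\lambda.$$
The mean satisfies
$$w\le\frac\theta k\int x\rho+E(S)\le\frac{m-1}3+3c+\frac2a\le\frac1a\Big(\frac{k-a}3+5\Big).$$
Hence $\lambda w\le\frac49(k-a+15)^2\le\frac49(k-\sqrt k+16)^2$. Dividing by $k$ proves the lemma. $\square$

Apply Lemma 3.6 to this pattern with $N=k$ and risk $p'$, and add the reserve. Since $\gamma=O(k)$ and $\frac k{k-1}\cdot\frac p{p'}=1+O(1/k)$, the cost is at most $n+(\gamma+O(1))/p$.

For a matching lower bound, Lemmas 3.1 and 3.2 give, for every $s>0$,
$$W\ge\frac49\Big(\frac k{p+s}-\frac1s\Big)-\frac12.$$
At $s=p/(\sqrt k-1)$ the bracket equals $(\sqrt k-1)^2/p$. This is our main result.

**Theorem 3.9.** *There is an absolute constant $C$ such that, for all $n$, $q$, $\alpha$ and $0<p\le1$,*
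$$\frac49\cdot\frac{(\sqrt{2n}-1)^2}p-\frac12\ \le\ V(p)\ \le\ \frac49\cdot\frac{(\sqrt{2n}-1)^2}p+n+\frac Cp.$$
*The upper bound is achieved by a policy that never forms an imbalanced game.*

For the two smallest team sizes the coefficient of $1/p$ can be found exactly.

**Proposition 3.10.** *Fix $q$ and $\alpha$. As $p\to0$, $pV(p)$ tends to $1/8$ for $n=1$ and to $17/32$ for $n=2$.*

Proof of Proposition 3.10: For the lower bounds, multiply all waiting times and arrival distances by $kp$. Let $\varphi\ge0$ be nonincreasing with bounded support. Suppose that in every game, the total wait plus the sum of $\varphi(\text{distance})$ over unordered pairs is at least $\beta$. Sum this over the games formed by time $T$, take expectations, and let $T\to\infty$ along the sequence used in Lemma 3.2. We obtain
$$kpW+p\sum_{d\ge1}\varphi(kpd)\ge\frac\beta k,\qquad\text{and so}\qquad pW\ge\frac{\beta-\int_0^\infty\varphi}{k^2}.$$

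For $n=1$, take $\varphi(x)=(1-x)_+$ and $\beta=1$. This gives $1/8$.

For $n=2$, let $x,y,z$ be the gaps between the four arrivals, starting from the last one. The total wait is at least $3x+2y+z=2x+y+z+(x+y)$. Take $\varphi(r)=(1-r)_++(4-r)_+$. Then $2r+\varphi(r)\ge5$ and $r+\varphi(r)\ge4$ for all $r\ge0$, so $\beta=17$ is allowed. Since $\int_0^\infty\varphi=17/2$, this gives $17/32$.

For the upper bounds we need patterns. One with $\gamma=1/8$ was given in Lemma 3.8. For $n=2$, let $x$, $z$ and $\xi$ be independent and uniform on $[0,1]$, $[3,4]$ and $\{\frac32,\frac52\}$ respectively. Put $y=\xi-x/2$ and use the pattern $(0,x,x+y,x+y+z)$.

The densities of $x$, $y$, $x+y$ and $z$ add up to the indicator of $[0,4]$. The other two differences are $\xi+z\pm x/2$. They are at least 4, and each has density at most $\frac12$, because $\xi+z$ is uniform on $[\frac92,\frac{13}2]$ and independent of $x$. So $\lambda=1$ and $w=17/8$, which gives $\gamma=17/32$.

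Now apply Lemma 3.6 with $N$ of order $p^{-1/2}$. The imbalance cost is at most $\alpha$, which is negligible compared with $1/p$. $\square$

We draw three conclusions from these results.

First, balancing two skill types gives almost no protection by itself. An optimal policy of [12] costs at most $n$. For any policy this cheap, Lemma 3.2 with $s=\frac12$, together with $\Phi(\frac12)\le\frac12$ and $\Phi(r)\ge(1-r)/2$, gives $n\ge n-1+n(1-\sigma)/2$. Hence $\sigma\ge1-2/n$.

Second, for large teams, balance is cheap compared with protection. The dependence on $\alpha$ and $q$ is confined to the error terms of Theorems 3.5 and 3.9, while the main term has order $n/p$.

Third, batching is wasteful. Splitting batches of $B$ players into games uniformly at random has risk $(k-1)/B$ and waiting cost $(B-1)/2$. As $p\to0$, this is 4 times the optimum for $n=1$ and $48/17$ times the optimum for $n=2$. If also $n\to\infty$, the ratio tends to $9/8$.

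## 4 Discussion

Cell policies are easy to run. In a 5 vs 5 game, take each group of ten arrivals and send 4, 3, 2 and 1 of them, chosen at random, to the next four games. By Lemma 3.3, the average wait is 14.5 periods and the risk is at most $2/9$. Batches of 30 have the same average wait and risk $3/10$.

Our sniper does not choose his skill type. Suppose $0<q<1$ and he may choose both his own type and his target's. Type-blind policies are unaffected. In Lemma 3.4, a player of a given type is sent to the reserve with probability at most $1/(k\min\{q,1-q\})$. With a correspondingly larger reserve both theorems still hold, but the constants 4 and $C$ then depend on $q$.

Our sniper also does not learn. The list is drawn only once, so someone who watched many games might discover it, and our uniform bounds do not cover him. In each of two limits, however, the list of a cell policy can be made deterministic and public at a cost factor $1+o(1)$.

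- For fixed $p$ and large $n$, round the numbers $kf_j$ of a ramp with slightly smaller risk to integers, as in the example above.
- For fixed $n$ and small $p$, keep the law of $X/N$ in Lemma 3.6 fixed, with a large mean, and let $N$ grow. The law of large numbers then supplies a list whose $A_j$ and $\sum D_{ri}$ are within $o(N)$ of their expectations.

The only secrets left are the shuffles, and earlier cells reveal nothing about the shuffles of the target's cell or of later cells.

Two questions remain. We do not know the best coefficient of $1/p$ for any fixed $n\ge3$, and our constant $C$ is too large to be useful at $n=5$. There, Theorem 3.9 and the independent triangular pattern place the coefficient between 2.07 and 4. We have also not treated a sniper who can leave the queue and rejoin it.
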